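\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{claim}{Claim}[section]
\newcommand{\cF}{\mathcal F}
\newcommand{\cB}{\mathcal B}
\newcommand{\E}{\mathbb E}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Poi}{\mathrm{Poisson}}
\newcommand{\htau}{\hat\tau}
\newcommand{\hk}{\hat\kappa}
\newcommand{\sd}{\mathbin{\triangle}}

\title{Certifying Allocations with Few Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Casacuberta and Hardt showed that an $\epsilon$-optimal treatment allocation over $M$ groups can typically be found with about $M/\epsilon$ samples. We determine how many fresh samples it takes to \emph{certify} that a proposed allocation is near-optimal, with a guarantee that assumes nothing about the effects or about how the allocation was made.

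For every feasibility constraint and every instance, one number $\kappa$ governs the answer. Any audit with error probability $\delta$ needs $\Omega(\kappa^{-2}\log(1/\delta))$ samples. An audit that is handed coarse, untrusted estimates exceeds this by a factor $O(\log(2/\kappa))$, with no further dependence on the number of groups or of feasible allocations. The logarithm is necessary for some problems. For budgets, matroids and matchings we remove it, at the price of adding $1/\epsilon$ to $\kappa^{-2}$.

When a budget is spent on smoothly distributed effects, certification at constant confidence takes $O(\epsilon^{-1}\log(1/\epsilon))$ samples \emph{in total}, and this is tight. Estimating the value of the same allocation takes $\Omega(\epsilon^{-2})$. For choosing $K$ of $M$ groups, we give an audit that needs no estimates and is optimal instance by instance, up to a constant factor.
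\end{abstract}

\section{Introduction}

A program that cannot treat everyone must decide which schools, districts or patient groups to serve. Casacuberta and Hardt \cite{CH} showed that this decision is cheaper than it looks. If the effects in $M$ groups do not cluster, estimates with error $\sqrt\epsilon$ lead to an allocation within $\epsilon$ of the best one. They also ask how a policymaker can know that this has happened. Their test reads the answer off trusted estimates of all $M$ effects.

Often the party that needs convincing has no such estimates. The allocation may come from observational data, from a vendor's model, or from a trial run by the agency under review. It may also obey constraints more intricate than a single budget. A funder who doubts it can commission a new trial. How large must that trial be?

There seem to be two obstacles. Measuring the value of even one allocation to within $\epsilon$ takes $1/\epsilon^2$ samples. And near-optimality is a statement about exponentially many rival allocations, which together involve every group. We show that certification never has to pay for the number of rivals, and typically does not pay for measurement either. A trial too small to say how much an allocation achieves can prove that no other allocation achieves much more.

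\subsection{Our contributions}

There are $M$ groups, called \emph{units}, and an arbitrary family of feasible allocations. The \emph{regret} of an allocation is the value it loses against the best feasible one. An \emph{audit} samples from units of its choice and may then certify a proposed allocation $S$. It must be \emph{sound}: whenever the regret of $S$ exceeds $\epsilon M$, it certifies with probability at most $\delta$. The audit may be given estimates of the effects, but it must remain sound however wrong they are.

The \emph{clearance} $\kappa$ of an instance is the root-mean-square change in the effects needed to make $S$ unacceptable, under the most favorable weighting of the units.

\begin{theorem}[Informal]
Suppose that $S$ has regret at most $\epsilon M/2$. Omitting constants and a factor $\log(1/\delta)$, the number of samples needed to certify $S$ is as follows.
\begin{enumerate}
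\item For every constraint and every instance, $\kappa^{-2}$ samples are necessary, and $\kappa^{-2}\log(2/\kappa)$ suffice given estimates with error $\kappa/4$. Some problems require the logarithm. A one-round trial loses at most one more logarithm (Theorems~\ref{thm:main} and~\ref{thm:log}).
\item Given suitable estimates, $\epsilon^{-2}$ samples always suffice. For budgets, matroids and matchings, so do $\kappa^{-2}+\epsilon^{-1}$ (Theorems~\ref{thm:H} and~\ref{thm:div}).
\item For smooth effects under budget, matroid or capacity constraints, $\epsilon^{-1}\log(1/\epsilon)$ samples suffice. Evenly spaced effects require that many (Theorem~\ref{thm:smooth} and Claim~\ref{cl:even}).
\item For choosing $K$ of $M$ units, $\kappa^{-2}$ samples suffice with no estimates. For other constraints, an audit without estimates can need a constant fraction of all units (Theorem~\ref{thm:topk} and Claim~\ref{cl:need}).
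\end{enumerate}
\end{theorem}

In the smooth case, estimates with error of order $\sqrt{\epsilon/\log(1/\epsilon)}$ are good enough. Estimates almost as coarse as those of \cite{CH} therefore form a proof of near-optimality. Checking that proof costs about as much as estimating \emph{one} of the $M$ effects.

Our main tool is a \emph{probe}, a random walk that tests the assertion that an effect $\tau$ is at most $t$. It survives forever with probability exactly $(\tau-t)_+$, and it usually dies fast when $\tau<t$. Counting the survivors among probes of randomly chosen units thus measures the total violation of a whole table of assertions. No effect gets estimated, and there is no union bound over units, allocations or time.

\paragraph{Discussion and limitations.}
As in the oracle model of \cite{CH}, we may choose the unit that each sample comes from. We count only the auditor's samples, so nothing here makes allocations cheaper to find. The guarantee is one-sided: an audit that is stopped before it certifies has not refuted $S$. For a general constraint, a logarithmic gap remains on individual instances, although neither bound can be improved as a function of $\kappa$. Computing the general audit may be hard. The instance-wise bounds in parts 2 and 4 need mild conditions on the tolerance and the range of the effects, which we state below. We have not optimized constants.

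\subsection{Related work}

Beyond \cite{CH}, the closest work is that of Christ, Reichman and Shafer \cite{CRS}, in the tradition of verifying optimization and learning with an untrusted prover \cite{EKR,GRSY}. They verify bandit strategies that put bounded mass on each arm, which amounts to choosing $K$ of $M$ units. Their prover sends estimates with error $O(\epsilon)$, and their verifier spot-checks these at several scales. For $K=\Theta(M)$ it uses $\tilde O(\epsilon^{-2})$ samples, which is nearly optimal in the worst case. That verification can avoid a dependence on $M$ is therefore their observation, and our one-round audit is a weighted form of such a spot check. We cover all constraints and obtain tight bounds on each instance. For their constraint we also remove the prover and the logarithms, and gain a nearly quadratic factor on smooth effects.

Up to a constant, $\kappa^{-2}$ is the characteristic time of sequential testing \cite{Che,GK,DK}, and our basic lower bound is the standard one \cite{KCG}. Those works attain it as $\delta\to0$ with the instance fixed. At moderate confidence, finding an answer can cost much more \cite{SJR}. Karnin \cite{Kar} separates finding from verifying. Chen et al.\ \cite{CGL} do so for general constraints, with bounds that add $\log|\cF|$ or a polynomial in $M$ to $\log(1/\delta)$, where $\cF$ is the feasible family. We show that the worst-case overhead of verification is exactly a factor $\log(2/\kappa)$. The algorithms of \cite{ZCL,CCZZ} for finding a near-optimal set of $K$ arms sample every arm.

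The identity behind our probes is classical \cite{Kac,Spi}. Lee and Valiant \cite{LV} use early-stopped random walks to estimate the fraction of positive coins in a mixture with a known gap. Probes need no gap and respond to the size of a violation. We also borrow the isolation argument of smoothed analysis \cite{BV} and the idea of patching two matchings along an arc \cite{BBGS}.

\section{Notation \& Preliminaries}

A sample from unit $u\in[M]$ is an independent draw from a distribution on $[0,1]$ whose mean is the effect $\tau_u$. One example is a rescaled difference between a treated and a control outcome. After an affine change of scale, all effects lie in $I=[1/8,7/8]$. Upper bounds hold for all such distributions. Lower bounds concern \emph{Bernoulli instances}, whose samples lie in $\{0,1\}$.

For a vector $a$ and a set $A$, write $a(A)=\sum_{u\in A}a_u$. A problem consists of a family $\cF\subseteq2^{[M]}$ and a known cost $c:\cF\to\mathbb R$. Value and regret are
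\[
V_\tau(A)=\tau(A)-c(A),\qquad \Reg_\tau(A)=\max_{B\in\cF}V_\tau(B)-V_\tau(A).
\]
The cost is \emph{additive} if $c(A)=\sum_{u\in A}c_u$ with $c_u\in[0,1]$. In the \emph{top-$K$ problem}, $\cF$ consists of all sets of size $K$ and $c=0$.

Fix $S\in\cF$, $\epsilon\in(0,1/2]$ and $\delta\in(0,1/16]$, and put
\[
R=\epsilon M,\qquad L=\ln(1/\delta),\qquad \cB=\{\tau'\in I^M:\Reg_{\tau'}(S)>R\}.
\]
We assume that the \emph{bad set} $\cB$ is nonempty. If the optimal value is $\Theta(M)$, regret $R$ is the multiplicative guarantee of \cite{CH} up to a constant factor in $\epsilon$.

\begin{definition}[Audit]
An audit receives $\cF,c,S,\epsilon,\delta$ and possibly estimates $\htau\in I^M$. It draws samples, and may certify, decline or run forever. It is \emph{sound} if, for every input and every instance with $\tau\in\cB$, it certifies with probability at most $\delta$. It \emph{certifies at cost $N$} on an instance if, with probability at least $1-\delta$, it certifies within $N$ samples. A \emph{one-round} audit chooses all its samples, possibly at random, before seeing any.
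\end{definition}

\begin{definition}[Clearance]
For a probability vector $\omega$, let $\|a\|_\omega^2=\sum_u\omega_ua_u^2$. The clearance is
\[
\kappa=\kappa(\tau)=\max_\omega\ \inf_{\tau'\in\cB}\|\tau-\tau'\|_\omega .
\]
\end{definition}

The maximum exists by upper semicontinuity. We have $\kappa\le3/4$, and the triangle inequality gives $|\kappa(\htau)-\kappa(\tau)|\le\|\htau-\tau\|_\infty$.

\subsection{Certification versus Evaluation}

Stop a procedure after $N$ samples, and let $n_u$ be its expected number of samples from $u$ on the Bernoulli instance $\tau$. By the chain rule, the KL divergence between its transcripts under $\tau$ and under $\tau'\in I^M$ is at most $10\sum_un_u(\tau_u-\tau'_u)^2$. An event with probability at least $1/2$ under one law and at most $\delta'\le1/4$ under another forces a divergence of at least $\frac12\ln\frac1{4\delta'}$. If there is such an event with $\delta'=\delta$, then
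\begin{equation}\label{eq:kl}
\sum_un_u(\tau_u-\tau_u')^2\ge L/40 .
\end{equation}

\begin{lemma}\label{lem:lower}
If a sound audit certifies at cost $N$ on a Bernoulli instance, then $N\ge L/(40\kappa^2)$. This holds even if it is given $\htau=\tau$.
\end{lemma}
\begin{proof}
Inequality \eqref{eq:kl} holds for every $\tau'\in\cB$. Take $\omega$ proportional to $(n_u)$.
\end{proof}

\begin{claim}
Consider the top-$K$ problem with $K=M/2$ and $\epsilon\le1/40$. A procedure that estimates $V_\tau(S)$ within $R$, with probability $1-\delta$ on all instances, needs $\Omega(L/\epsilon^2)$ samples on every Bernoulli instance in $[1/4,3/4]^M$. The same holds for the optimal value.
\end{claim}
\begin{proof}
Adding $5\epsilon$ to every effect changes both quantities by $2.5R$. Apply \eqref{eq:kl}.
\end{proof}

\subsection{Poisson sampling}

Each of our audits creates independent Poisson numbers of items, and every item has its own independent randomness. The number of items with any given property is then Poisson. We use two tail bounds.
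\begin{itemize}
\item[(P1)] Let $0<\eta\le1$. A Poisson variable of mean at least $\mu$ is below $(1-\eta)\mu$ with probability at most $e^{-\eta^2\mu/2}$. One of mean at most $\mu$ reaches $(1+\eta)\mu$ with probability at most $e^{-\eta^2\mu/3}$.
\item[(P2)] If every item has a cost in $[0,n]$ and the total cost $X$ has mean $\mu$, then $X\le2\mu+2nL$ except with probability $\delta^2$. This follows from $\E e^{X/n}\le e^{(e-1)\mu/n}$.
\end{itemize}
Throughout, $\theta=\lceil C_0L\rceil$. We apply (P1) only with $\eta\ge1/32$ and $\mu\ge\theta/32$. The absolute constant $C_0$ is chosen so that each application fails with probability at most $\delta/100$.

\section{Auditing with probes}

\begin{definition}[Probe]
A probe of unit $u$ consists of a uniform number $U\in[0,1]$ and its own stream of samples $Y_1,Y_2,\dots$ from $u$. An \emph{upward} probe is \emph{alive at level $t$} after $n$ samples if
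\[
\sum_{i\le j}(Y_i-t)>U\qquad\text{for all }1\le j\le n .
\]
A \emph{downward} probe uses $t-Y_i$ in place of $Y_i-t$.
\end{definition}

Write $\bar Y_n$ for the mean of the first $n$ samples.

\begin{lemma}\label{lem:probe}
For $t\ge0$ and $n\ge1$, an upward probe is alive after $n$ samples with probability $\E(\bar Y_n-t)_+$. It is alive forever with probability $(\tau_u-t)_+$. For $t\le1$, the probabilities for a downward probe are $\E(t-\bar Y_n)_+$ and $(t-\tau_u)_+$.
\end{lemma}
\begin{proof}
Let $Z_j=\sum_{i\le j}(Y_i-t)$. Since $Z_1\le1$, averaging over $U$ shows that the probe is alive with probability $\E(\min_{1\le j\le n}Z_j)_+$. Now extend the first $n$ increments periodically, and define $Z_j$ for $j>n$ from this extension. We claim that
\[
\sum_{i=0}^{n-1}\Big(\min_{1\le j\le n}(Z_{i+j}-Z_i)\Big)_+=(Z_n)_+ .
\]
If $Z_n\le0$, every term vanishes, as $j=n$ shows. Otherwise let $m_i=\min_{j\ge i}Z_j$. The $i$th term is $(m_{i+1}-Z_i)_+=m_{i+1}-m_i$, and the sum telescopes to $m_n-m_0=Z_n$.

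The $n$ terms have the same distribution, which proves the first formula. The second follows from the law of large numbers. For downward probes, replace $Y$ and $t$ by $1-Y$ and $1-t$.
\end{proof}

\subsection{The paired-probe audit}

Two independent upward probes both survive with probability $(\tau_u-t)_+^2$. Pairs of probes therefore measure the squared distance that defines the clearance.

\begin{algorithm}[ht]
\caption{Paired-probe audit}\label{alg:pair}
\begin{enumerate}
\item Compute $\hk=\kappa(\htau)$ and a maximizing $\omega$. Decline if $\hk=0$.
\item For each unit $u$ and each of the two directions, create $\Poi(2\theta\omega_u/\hk^2)$ pairs of probes in that direction at level $\htau_u$. A pair is alive while both members are.
\item While at least $\theta$ pairs are alive, give one more sample to both members of every live pair.
\item Certify.
\end{enumerate}
\end{algorithm}

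\begin{lemma}\label{lem:pair}
Algorithm~\ref{alg:pair} is sound. If $\hk>0$ and $\|\tau-\htau\|_\omega\le\hk/3$, it certifies at cost $O(L\hk^{-2}\log(2/\hk))$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:probe}, the number of pairs that live forever is Poisson with mean $2\theta\|\tau-\htau\|_\omega^2/\hk^2$. If $\tau\in\cB$, this mean is at least $2\theta$ by the definition of $\hk$. Soundness follows from (P1).

Let $X_j$ be the number of pairs alive after $j$ samples per probe. Then $\E X_0=4\theta/\hk^2$. For $j\ge1$, Jensen's inequality gives
\[
\big(\E(\bar Y_j-\htau_u)_+\big)^2+\big(\E(\htau_u-\bar Y_j)_+\big)^2\le\E(\bar Y_j-\htau_u)^2\le(\tau_u-\htau_u)^2+\frac1{4j}.
\]
Under the hypothesis on $\htau$, this yields
\[
\E X_j\le2\theta\Big(\frac19+\frac1{4j\hk^2}\Big).
\]
Take $n=\lceil2/\hk^2\rceil$. Then $\E X_n\le\theta/2$, so by (P1) the audit certifies within $n$ iterations. These use at most $2\sum_{j<n}X_j$ samples, a quantity with mean $O(\theta n\log n)$. Each pair contributes at most $2n$ of them, so (P2) completes the proof.
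\end{proof}

\section{The Sample Complexity of Certification}

\begin{theorem}\label{thm:main}
For every problem, every $S$ and every $\tau$ with $\kappa>0$:
\begin{enumerate}
\item Every sound audit needs $\Omega(L\kappa^{-2})$ samples on the Bernoulli instance $\tau$.
\item If $\|\htau-\tau\|_\infty\le\kappa/4$, Algorithm~\ref{alg:pair} certifies at cost $O(L\kappa^{-2}\log(2/\kappa))$.
\item There is a sound one-round audit that certifies at cost $O(L\kappa^{-2}\log^2(2/\kappa))$ whenever $\|\htau-\tau\|_\infty\le\kappa/20$.
\end{enumerate}
All constants are absolute.
\end{theorem}
\begin{proof}
Part 1 is Lemma~\ref{lem:lower}. In part 2 we have $\hk\ge3\kappa/4$, so Lemma~\ref{lem:pair} applies.

For part 3, begin with step 1 of Algorithm~\ref{alg:pair}. For each unit $u$ and each power of two $a\in[\hk/8,1]$, draw $\Poi(48\theta\omega_ua^2/\hk^2)$ blocks of $\lceil2a^{-2}\ln(256/\hk^2)\rceil$ samples. Flag a block if its mean differs from $\htau_u$ by at least $a$. Certify if fewer than $\theta$ blocks are flagged. By Hoeffding's inequality, a block mean differs from $\tau_u$ by less than $a/2$ except with probability $\hk^2/128$.

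Let $e_u=|\tau_u-\htau_u|$, and suppose that $\tau\in\cB$. The units with $e_u\ge\hk/2$ contribute at least $\frac34\hk^2$ to $\sum_u\omega_ue_u^2$. Each of them has a scale $a\in(e_u/4,e_u/2]$, at which its blocks are flagged with probability at least $8/9$. The expected number of flags is at least $48\theta\cdot\frac89\cdot\frac1{16}\cdot\frac34=2\theta$, and (P1) gives soundness.

If instead all $e_u\le\kappa/20$, then $\hk\ge19\kappa/20$ and $e_u<a/2$ at every scale. The expected number of blocks is at most $64\theta/\hk^2$, so the expected number of flags is at most $\theta/2$. There are $O(\log(2/\hk))$ scales, each with expected cost $O(\theta\hk^{-2}\log(2/\hk))$. Every block has $O(\hk^{-2}\log(2/\hk))$ samples. Apply (P1) and (P2).
\end{proof}

The proof uses no property of $\cB$. The theorem thus also covers nonlinear welfare, structural restrictions on the effects, and any other claim about $M$ means.

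\subsection{The logarithm is necessary}

Consider a program with economies of scale, and the proposal not to run it. The proposal could be wrong because a few units benefit greatly, or because many benefit slightly. We show that an audit pays separately for each possibility in between.

\begin{theorem}\label{thm:log}
Let $\epsilon\le2^{-20}$, and let $M$ be sufficiently large in terms of $\epsilon$ and $\delta$. Take $\cF=2^{[M]}$, $c(A)=|A|/2+\sqrt{R|A|}$, $S=\emptyset$, and the Bernoulli instance $\tau\equiv1/2$. Then $\sqrt\epsilon\le\kappa\le2\sqrt\epsilon$. Every sound audit needs $\Omega(L\kappa^{-2}\log(1/\kappa))$ samples, even given $\htau=\tau$.
\end{theorem}
\begin{proof}
If $\tau'\in\cB$, then $(\tau'-\tau)(A)>\sqrt{R|A|}$ for some $A$. By Cauchy--Schwarz, $\sum_u(\tau'_u-\tau_u)^2>R$, so uniform weights give $\kappa\ge\sqrt\epsilon$. Raising every effect by $2\sqrt\epsilon$ leads into $\cB$, so $\kappa\le2\sqrt\epsilon$.

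Suppose that the audit certifies at cost $N$, and stop it after $N$ samples. Let $P$ be the law of its transcript. All expectations below are under $P$.

\emph{Alternatives.} For each power of two $a\in[8\sqrt\epsilon,1/4]$, put $q_a=16\epsilon/a^2\le1/4$. Let $Q_a$ be the law of the transcript when each effect is independently raised to $1/2+a$ with probability $q_a$. For large $M$, the raised set $A$ has size at least $q_aM/4=4R/a^2$ with probability $1-\delta$. In that case its value is at least $a|A|/2>R$. So the audit certifies with probability at most $2\delta$ under $Q_a$, and
\begin{equation}\label{eq:each}
\KL(P\|Q_a)\ge\tfrac12\ln\tfrac1{8\delta}\ge L/8 .
\end{equation}

\emph{One scale.} Let $\Lambda_u=\prod(1+2a(2Y-1))$, with the product over the samples from $u$. This is the final value of a martingale with mean one. Since $dQ_a/dP=\prod_u(1+q_a(\Lambda_u-1))$,
\[
\KL(P\|Q_a)=\sum_u\E\,\psi\big(q_a(\Lambda_u-1)\big),\qquad\psi(z)=z-\ln(1+z).
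\]
For $z\ge-1/2$ we have $\psi(z)\le\min(z^2,|z|)$.

Let $G_u$ be the event that the martingale ever exceeds $2$, and let $\Lambda_u^*\le3$ be its final value when it is frozen at that moment. The frozen martingale has increments of size at most $4a$, so $\E(\Lambda_u^*-1)^2\le16a^2n_u$. Optional stopping gives $\E[\Lambda_u;G_u]=\E[\Lambda_u^*;G_u]\le3P(G_u)$. Using the quadratic bound on $\psi$ outside $G_u$ and the linear bound on $G_u$, we get
\[
\E\,\psi\big(q_a(\Lambda_u-1)\big)\le16q_a^2a^2n_u+4q_aP(G_u).
\]

\emph{All scales.} Let $X_u\ge0$ be the running maximum of the sum of the signs $2Y-1$ from $u$. It does not depend on $a$, and Doob's inequality gives $\E X_u^2\le4n_u$. The event $G_u$ implies $e^{2aX_u}>2$, and hence $1/a<3X_u$. The sum of $a^{-2}$ over powers of two with $1/a<3X_u$ is at most $12X_u^2$. Also $\sum_aq_a\le1$. Therefore
\[
\sum_a\KL(P\|Q_a)\le\sum_u\big(256\,\epsilon n_u+768\,\epsilon\,\E X_u^2\big)=O(\epsilon N).
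\]
There are $\Omega(\log(1/\epsilon))$ scales, so \eqref{eq:each} proves the theorem.
\end{proof}

\subsection{Removing the logarithm}

From now on, statements about the cost of our audits assume $\Reg_\tau(S)\le R/2$. Equivalently,
\[
g(A):=R+V_\tau(S)-V_\tau(A)\ge R/2\qquad\text{for all }A\in\cF .
\]
Let $\tau^s$ denote the effects \emph{moved against $S$} by $s$, that is, $\tau_u-s_u$ on $S$ and $\tau_u+s_u$ off $S$.

\begin{definition}[Allowance]
A vector $s\in(0,1]^M$ is an \emph{allowance} if $\Reg_{\tau^s}(S)\le R$. Equivalently, $s(A\sd S)\le g(A)$ for all $A\in\cF$. Let
\[
H=\frac1R\,\min\Big\{\sum_u\frac1{s_u}:s\text{ is an allowance}\Big\}.
\]
\end{definition}

Since $g\ge R/2$, an allowance $s$ satisfies
\begin{equation}\label{eq:scale}
\Reg_{\tau^{\alpha s}}(S)\le(1+\alpha)R/2\qquad\text{for }0\le\alpha\le1.
\end{equation}
Also, for any two vectors $a$ and $b$,
\begin{equation}\label{eq:D}
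\Reg_a(S)\le\Reg_b(S)+D(a,b),\qquad D(a,b):=\sum_{u\notin S}(a_u-b_u)_++\sum_{u\in S}(b_u-a_u)_+ .
\end{equation}

\begin{claim}\label{cl:H}
We have $1/\epsilon\le H\le2/\epsilon^2$ and $\kappa^{-2}\le2H$.
\end{claim}
\begin{proof}
The bounds on $H$ hold because $s_u\le1$ and because the constant $\epsilon/2$ is an allowance. Let $s$ be an optimal allowance, let $\tau'\in\cB$, and put $e_u=|\tau'_u-\tau_u|$. Some $A$ has $g(A)<e(A\sd S)$. By Cauchy--Schwarz, $e(A\sd S)^2\le g(A)\sum_ue_u^2/s_u$. Hence $\sum_ue_u^2/s_u>R/2$. Take $\omega_u=1/(RHs_u)$.
\end{proof}

To attain $H$, we replace pairs of probes by single probes. We repeatedly use $(x-y)_+\le x^2/(4y)$ for $y>0$.

\begin{lemma}\label{lem:single}
Give every unit $\Poi(\lambda)$ probes: upward at a level $t_u\ge0$ off $S$, and downward at a level $t_u\le1$ on $S$. Let $s\in(0,1]^M$, $D=D(\tau^s,t)$ and $W=\sum_u1/s_u$. In expectation:
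\begin{enumerate}
\item $\lambda D(\tau,t)$ probes live forever;
\item at most $\lambda(D+W/(16n))$ probes are alive after $n$ samples each;
\item running every probe until it dies or has $n$ samples costs at most $\lambda(nD+2W)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part 1 is Lemma~\ref{lem:probe}. By the same lemma, an upward probe is alive after $j$ samples with probability at most
\[
(\tau_u+s_u-t_u)_++\E(\bar Y_j-\tau_u-s_u)_+ .
\]
The last term is at most $\mathrm{Var}(\bar Y_j)/(4s_u)\le1/(16js_u)$, which gives part 2. By Hoeffding's inequality, its sum over $j\ge1$ is at most
\[
\int_{s_u}^\infty\sum_{j\ge1}e^{-2jx^2}\,dx\le\int_{s_u}^\infty\frac{dx}{2x^2}=\frac1{2s_u}.
\]
The first sample adds $1\le1/s_u$, which gives part 3. Downward probes are symmetric.
\end{proof}

\begin{theorem}\label{thm:H}
For every problem there is a sound audit that certifies at cost $O(LH)$ whenever $\|\htau-\tau\|_\infty\le1/(20\sqrt H)$. In particular, its cost is then $O(L/\epsilon^2)$.
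\end{theorem}
\begin{proof}
The audit chooses $\hat s\in(0,1]^M$ to minimize $\sum_u1/\hat s_u$, subject to $\Reg_t(S)\le3R/4$ for $t=\htau^{\hat s}$. It declines if there is no such vector. It creates the probes of Lemma~\ref{lem:single} with $\lambda=8\theta/R$. It repeatedly gives one sample to each live probe, and certifies once fewer than $\theta$ are alive.

If $\tau\in\cB$, then $D(\tau,t)>R/4$ by \eqref{eq:D}. In expectation at least $2\theta$ probes live forever, and (P1) gives soundness.

For the cost, let $s$ be an optimal allowance and $\rho=1/(20\sqrt H)$. By \eqref{eq:scale} and \eqref{eq:D},
\[
\Reg_{\htau^{s/8}}(S)\le\Reg_{\tau^{s/4}}(S)+\sum_u(\rho-s_u/8)_+\le\tfrac58R+2\rho^2RH\le\tfrac34R .
\]
So $s/8$ is feasible, and $\sum_u1/\hat s_u\le8RH$. Apply Lemma~\ref{lem:single} with the vector $\hat s/2$. Then $W\le16RH$ and $D\le\sum_u(\rho-\hat s_u/2)_+\le4\rho^2RH=R/100$. For $n=\lceil20H\rceil$, at most $\theta/2$ probes survive $n$ samples in expectation. The expected cost of getting there is $O(\theta H)$. Apply (P1) and (P2).
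\end{proof}

The program defining $\hat s$ is convex, and one call to an optimizer for the allocation problem checks its constraint. We next show that $H$ matches the lower bound whenever one can move part of the way from one allocation to another.

\begin{definition}
The family $\cF$ is \emph{$k$-divisible} if for all $S,A\in\cF$, $\sigma\in(0,1]^M$, $v\in[-1,1]^M$ and $\alpha\in[0,1]$, some $B\in\cF$ satisfies
\[
|\sigma(B\sd S)-\alpha\,\sigma(A\sd S)|\le k,\qquad v(B)\ge(1-\alpha)v(S)+\alpha v(A)-k .
\]
\end{definition}

\begin{theorem}\label{thm:div}
Let $\cF$ be $k$-divisible with $k\le R$, let the cost be additive, and let $\tau\in[1/4,3/4]^M$. Then $H\le96(\kappa^{-2}+1/\epsilon)$.
\end{theorem}
\begin{proof}
Let $\omega$ attain $\kappa$, and put $\sigma_u=\min\{1/8,\ \kappa^2/(8R\omega_u)\}$. Since $\sum_u1/\sigma_u\le8M+8R/\kappa^2$, it suffices to show that $\sigma/12$ is an allowance.

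Suppose instead that $\sigma(A\sd S)>12g(A)\ge6R$ for some $A$. Put $\alpha=6R/\sigma(A\sd S)$, so that $\alpha g(A)<R/2$. Divisibility with $v_u=\tau_u-c_u$ gives $B\in\cF$ with
\[
5R\le\sigma(B\sd S)\le7R,\qquad V_\tau(B)-V_\tau(S)\ge-\alpha g(A)-k\ge-3R/2 .
\]
Move the effects in $B\sd S$ against $S$ by $\sigma$, and leave the others alone. The result $\tau'$ lies in $I^M$, and under it $B$ beats $S$ by at least $7R/2$. So $\tau'\in\cB$. But
\[
\|\tau-\tau'\|_\omega^2\le\frac{\kappa^2}{8R}\,\sigma(B\sd S)<\kappa^2,
\]
which contradicts the choice of $\omega$.
\end{proof}

\subsection{Examples of divisible constraints}

Call $\cF$ \emph{$k$-local} if adjacent vertices of its convex hull in $[0,1]^M$ differ in at most $k$ coordinates. The bases of a matroid are $2$-local, as are its independent sets. This includes the top-$K$ problem and nested quotas.

Assigning each group at most one of $m$ treatments with capacities is $2m$-local, when the units are group--treatment pairs. Indeed, adjacent assignments differ along one simple path or cycle, which visits each treatment at most once.

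\begin{claim}
A $k$-local family is $k$-divisible. A family defined by $d$ budgets $a_i(A)\le b_i$, with vectors $a_i\ge0$, is $(d+1)$-divisible. The matchings of any graph, with edges as units, are $5$-divisible.
\end{claim}
\begin{proof}
The map $\ell(z)=\sum_u\sigma_u|z_u-\mathbf 1_S(u)|$ is affine on the cube. For a $k$-local family, maximize $\langle v,z\rangle$ over the convex hull subject to $\ell(z)=\alpha\,\sigma(A\sd S)$. The point $(1-\alpha)\mathbf 1_S+\alpha\mathbf 1_A$ is feasible. Some maximizer is a vertex of the hull or lies on an edge. Let $B$ be that vertex or an endpoint of that edge.

For budgets, do the same over the linear programming relaxation. A basic optimal solution has at most $d+1$ fractional coordinates. Round them down.

For matchings, $A\sd S$ is a union of alternating paths and cycles. List its edges around a circle, component by component and in order within each component, and give edge $u$ length $\sigma_u$. Choose a uniformly random arc covering an $\alpha$ fraction of the circle. Starting from $S$, flip the edges whose midpoints it contains. Their total length is within $1$ of $\alpha\,\sigma(A\sd S)$. Each edge is flipped with probability $\alpha$, so some arc gives $v$-value at least $(1-\alpha)v(S)+\alpha v(A)$. A vertex can be covered twice only at an end of the arc, or where one of at most two partly flipped cycles closes up. Deleting at most four new edges leaves a matching.
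\end{proof}

\subsection{Smooth effects}

Following \cite{CH}, call a list of $M$ numbers \emph{regular} with constant $\phi\ge1$ if every interval of length $\ell\ge2\sqrt\epsilon$ contains at most $\phi\ell M$ of them.

\begin{theorem}\label{thm:smooth}
Let the cost be additive, and treat $\phi$ and $k$ as constants. In each of the following cases, $H=O(\epsilon^{-1}\log(1/\epsilon))$ for every $S$ with regret at most $R/2$.
\begin{enumerate}
\item The problem is top-$K$ and the effects are regular.
\item There are $d\le R$ budgets, and the net effects $\nu_u=\tau_u-c_u-\sum_i\pi_ia_{iu}$ are regular. Here $\pi$ is a vector of optimal dual prices for the linear programming relaxation.
\item The family is $k$-local, and the effects are drawn independently from densities on $I$ bounded by $\phi$. In this case the bound holds with probability $0.9$ over the effects.
\end{enumerate}
\end{theorem}
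\begin{proof}
In each case we find a set $S^\circ$, gaps $\gamma_u\ge0$ and a width $w\in(0,1]$ such that
\begin{equation}\label{eq:gaps}
\gamma(A\sd S^\circ)\le\Reg_\tau(A)+R\ \text{ for all }A\in\cF,\qquad w\,m(w)\le R,
\end{equation}
where $m(r)=|\{u:\gamma_u\le r\}|$. Given these, put $s_u=\frac17\min\{1,\max(\gamma_u,w)\}$. Then
\[
7s(A\sd S)\le\gamma(A\sd S^\circ)+\gamma(S\sd S^\circ)+R\le\Reg_\tau(A)+\tfrac72R\le7g(A).
\]
So $s$ is an allowance, and
\begin{equation}\label{eq:int}
H\le\frac7R\Big(M+\int_w^1\frac{m(r)}{r^2}\,dr\Big).
\end{equation}

(1) Let $S^\circ$ be optimal, and let $\gamma_u$ be the distance from $\tau_u$ to the $K$th largest effect. Then $\gamma(A\sd S^\circ)=\Reg_\tau(A)$. Regularity gives $m(r)\le2\phi M\max(r,\sqrt\epsilon)$. Take $w=\sqrt\epsilon/(2\phi)$. Then \eqref{eq:gaps} holds, and the integral in \eqref{eq:int} is at most $4\phi^2M+\phi M\ln(1/\epsilon)$.

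(2) Let $S^\circ=\{u:\nu_u>0\}$ and $\gamma_u=|\nu_u|$. The relaxation has value $\bar V=\langle\pi,b\rangle+\nu(S^\circ)$. Every feasible $A$ satisfies
\[
V_\tau(A)\le\langle\pi,b\rangle+\nu(A)=\bar V-\gamma(A\sd S^\circ).
\]
Rounding down a basic solution shows that $\bar V$ exceeds the optimal value by at most $d\le R$. Conclude as in (1).

(3) Let $S^\circ$ be optimal. Let $h_u$ be the least regret of an allocation that disagrees with $S^\circ$ on $u$, or $\infty$ if there is none. When finite, $h_u$ is the distance from $\tau_u$ to a threshold determined by the other effects. Hence $\Pr[h_u\le r]\le2\phi r$.

Write $\mathbf 1_A-\mathbf 1_{S^\circ}=\sum_B\alpha_B(\mathbf 1_B-\mathbf 1_{S^\circ})$, where $\alpha_B\ge0$ and $B$ ranges over the neighbors of $S^\circ$ in the hull. In each coordinate all terms have the same sign. Therefore
\[
h(A\sd S^\circ)=\sum_B\alpha_B\,h(B\sd S^\circ)\le k\sum_B\alpha_B\Reg_\tau(B)=k\,\Reg_\tau(A).
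\]
Take $\gamma=h/k$ and $w=\sqrt{\epsilon/(40k\phi)}$. Then $\E\,m(r)\le2k\phi rM$. So $w\,m(w)$ has mean at most $R/20$, and the integral in \eqref{eq:int} has mean at most $2k\phi M\ln(1/w)$. Apply Markov's inequality to both.
\end{proof}

In these cases Theorem~\ref{thm:H} certifies at cost $O(L\epsilon^{-1}\log(1/\epsilon))$. By Claim~\ref{cl:H}, the one-round audit does so at cost $O(L\epsilon^{-1}\log^3(1/\epsilon))$. The first of these bounds is tight, by Lemma~\ref{lem:lower} and the next claim.

\begin{claim}\label{cl:even}
Consider the top-$K$ problem with $K=M/2$, effects $\tau_u=1/4+u/(2M)$, and $1/M\le\epsilon\le2^{-10}$. For the optimal $S$, we have $\kappa^{-2}=\Omega(\epsilon^{-1}\log(1/\epsilon))$.
\end{claim}
\begin{proof}
Let $\omega$ attain $\kappa$. For each power of two $r\in[2\sqrt\epsilon,1/8]$, the band
\[
J_r=\{u:1/2-2r<\tau_u\le1/2-r\}
\]
has at least $rM$ units. Let $m=\lceil R/r\rceil\le2R/r\le rM/2$. Raise the $m$ units of least weight in $J_r$ by $4r$. Each stays in $I$, and now exceeds each of the $m$ lowest treated effects by more than $r$. This leads into $\cB$, so
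\[
\kappa^2\le16r^2\,\frac m{rM}\,\omega(J_r)\le32\,\epsilon\,\omega(J_r).
\]
Sum over the $\Omega(\log(1/\epsilon))$ disjoint bands.
\end{proof}

\section{Audits without Estimates}

In the top-$K$ problem, a single cut-off can replace the table of estimates, and the audit need not know it. Give a probe with $n\ge1$ samples the \emph{index}
\[
\min_{j\le n}\frac{Y_1+\dots+Y_j-U}j\ \text{ if it is upward},\qquad
\max_{j\le n}\frac{Y_1+\dots+Y_j+U}j\ \text{ if it is downward}.
\]
An upward probe is alive at exactly the levels below its index, and a downward probe at those above its index. An upward and a downward probe form an \emph{inversion} if the upward one has the larger index. At every level, at least one member of an inversion is alive.

\begin{algorithm}[ht]
\caption{Inversion audit for the top-$K$ problem}\label{alg:inv}
\begin{enumerate}
\item Let $\lambda=8\theta/(7R)$. Give every unit $\Poi(\lambda)$ probes, upward off $S$ and downward on $S$. Give every probe one sample.
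\item While there are $\theta$ disjoint inversions, choose $\theta$ such inversions and give one more sample to each of their $2\theta$ probes.
\item Certify.
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{thm:topk}
Algorithm~\ref{alg:inv} is sound. If $\Reg_\tau(S)\le R/2$, it certifies at cost $O(LH)$. If moreover $\tau\in[1/4,3/4]^M$ and $2\le R\le\min(K,M-K)/9$, this cost is $O(L/\kappa^2)$. On each such Bernoulli instance, no sound audit improves on it by more than an absolute constant factor, even given $\htau=\tau$.
\end{theorem}
\begin{proof}
Identify a level $t$ with the constant vector, under which all allocations have regret zero. By \eqref{eq:D}, $\Reg_a(S)\le D(a,t)$ for every $t$. Equality holds when $t$ is the $K$th largest entry of $a$.

\emph{Soundness.} Suppose that the audit certifies. By K\"onig's theorem, deleting fewer than $\theta$ probes removes all inversions. Upward indices are at most $1$, and downward indices are at least $0$. So all remaining probes are dead at some common level $t\in[0,1]$. It thus suffices to show that, for $\tau\in\cB$, with probability $1-\delta$ every level in $[0,1]$ has at least $\theta$ probes that live forever.

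Write $D(\tau,t)=D^\downarrow(t)+D^\uparrow(t)$ for the sums on and off $S$. Let $X^\downarrow(t)$ count the downward probes that live forever at $t$. It is nondecreasing in $t$ and Poisson with mean $\lambda D^\downarrow(t)$. The function $D^\downarrow$ is continuous and vanishes at $0$. For $i=1,\dots,32$, apply (P1) at the first level where $D^\downarrow=iR/32$, if there is one. This gives $X^\downarrow\ge\lambda(i-1)R/32$ at that level. By monotonicity,
\[
X^\downarrow(t)\ge\lambda\big(\min\{D^\downarrow(t),R\}-R/16\big)\qquad\text{for all }t\in[0,1].
\]
The same argument applies to upward probes, and the total failure probability is at most $64\delta/100$. Since $D(\tau,t)>R$, the two counts sum to at least $7\lambda R/8=\theta$.

\emph{Cost.} Let $s$ be an optimal allowance, and let $t\in[0,1]$ be the $K$th largest entry of $\tau^{s/8}$. This level is used only in the analysis. By \eqref{eq:scale}, Lemma~\ref{lem:single} applies with $D\le9R/16$ and $W=8RH$. Let $n=\lceil8H\rceil$. In expectation, at most $5\lambda R/8=5\theta/7$ probes would be alive at $t$ after $n$ samples. By (P1), we may assume that at most $6\theta/7$ would be.

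Call a sample \emph{useful} if it goes to a probe that is alive at $t$ and has fewer than $n$ samples. All samples in step 1 are useful. Each iteration of step 2 selects at least $\theta$ probes that are alive at $t$, and at most $6\theta/7$ of these already have $n$ samples. So at least one sample in $14$ is useful. By Lemma~\ref{lem:single} and (P2), there are $O(\theta H)$ useful samples.

\emph{Optimality.} Let $m=\lfloor9R\rfloor>8R$, and let $\omega$ attain $\kappa$. The larger of $S$ and its complement contains $m$ units of total weight at most $2m/M\le18\epsilon$. Move their effects against $S$ to the end of $I$. Exchanging them with any $m$ units on the other side gains at least $m/8>R$. Hence $\kappa^2\le18\epsilon$. Theorem~\ref{thm:div} with $k=2$ now gives $H=O(\kappa^{-2})$, which matches Lemma~\ref{lem:lower}.
\end{proof}

For regular effects, Algorithm~\ref{alg:inv} thus certifies any allocation of regret at most $R/2$ with $O(L\epsilon^{-1}\log(1/\epsilon))$ samples, given only the list of treated units. We close by showing that estimates cannot be dropped for general constraints, or for one-round audits.

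\begin{claim}\label{cl:need}
Consider sound audits that receive no estimates.
\begin{enumerate}
\item For $\epsilon=1/100$ and large $M$, there is a problem on which every such audit needs $\Omega(M)$ samples for some instance where $S$ is optimal.
\item In the setting of Claim~\ref{cl:even}, every such one-round audit needs $\Omega(L\epsilon^{-3/2})$ samples for some rearrangement of the untreated effects.
\end{enumerate}
\end{claim}
\begin{proof}
(1) Let $\cF$ be a binary linear code of size at most $2^{M/10}$ whose random codeword is $\beta M$-wise independent and uniform, for an absolute constant $\beta>0$. The dual of a Gilbert--Varshamov code will do. Let $S=\emptyset$ and $c(\emptyset)=0$, and let $c(A)=|A|/2+3M/32$ otherwise. For $Z\subseteq[M]$, take Bernoulli effects $3/4$ on $Z$ and $1/4$ elsewhere. Every nonempty $A\in\cF$ has value
\[
\tfrac14\big(|Z|-|A\sd Z|\big)-\tfrac3{32}M .
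\]
Draw $Z$ uniformly, either from all subsets or from $\cF$. In both cases $0.49M\le|Z|\le0.51M$ with probability $1-o(1)$.

In the first case, $Z$ is at distance at least $M/4$ from every codeword except with probability $2^{M/10}e^{-M/8}=o(1)$, and then $S$ is optimal. In the second case, the allocation $Z$ has value above $R$. The first $\lfloor\beta M\rfloor$ steps of any audit have the same law in the two cases. So in the first case, too, it certifies that early with probability at most $\delta+o(1)$.

(2) Stop the audit after $N$ samples. Its expected counts $n_u$ do not depend on the effects. Take the smallest $r$ in the proof of Claim~\ref{cl:even}, so that $r<4\sqrt\epsilon$. Rearrange the effects so that the $m$ least sampled untreated units lie in $J_r$. Their counts sum to at most $2mN/M\le4\epsilon N/r$. Raising them by $4r$ leads into $\cB$, and \eqref{eq:kl} gives $64r\epsilon N\ge L/40$.
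\end{proof}

\end{document}
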